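# The Number of Auxiliary Variables in Nonlinear-Programming Reformulations of the Order-Value Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-value optimization (OVO) minimizes the $p$-th smallest of $m$ functions, where $p<m$. Andreani, Dunder and Martínez reformulated it as a smooth problem with $3m$ auxiliary variables. We consider all exact reformulations whose constraints are fixed $C^1$ functions of the function values and of the added variables, and which share two properties with theirs. First, local minimizers give KKT points with locally bounded, normalized multipliers. Second, with respect to the added variables, the sum of squares of infeasibilities has no infeasible stationary points and the quadratic penalty method has no nonoptimal limit points. The least number of auxiliary variables in this class is shown to be exactly $m-p$. If spurious local minimizers are also forbidden, it is exactly $\min\{2(m-p),m-1\}$, and every weakly stationary point necessarily becomes a KKT point. The lower bounds hold for any number of constraints.

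**Keywords:** Order-value optimization, Value-at-Risk, nonlinear-programming reformulations, lower bounds, Borsuk–Ulam theorem.

## 1 Introduction

Let $1\le p<m$ be integers and let $q=m-p$. For $y\in\mathbb R^m$, denote by $\varphi(y)$ the $p$-th smallest component of $y$. Given $\Omega\subset\mathbb R^n$ and $F=(f_1,\dots,f_m)$, the order-value function is $f(x)=\varphi(F(x))$ and the OVO problem [2] is

$$\text{Minimize } f(x)\quad\text{s.t. } x\in\Omega. \tag{1}$$

Thus, $q$ functions are discarded and the largest remaining one is minimized. The discarded functions represent outliers in robust estimation and the worst scenarios in Value-at-Risk minimization.

Andreani, Dunder and Martínez [3] replaced (1) by the smooth problem

$$\text{Minimize } z\quad\text{s.t. }\begin{cases}\sum_i r_iw_i=0,\quad \sum_i(1-r_i)u_i=0,\quad \sum_i r_i=p,\\ u_i-z+f_i(x)-w_i=0,\quad i=1,\dots,m,\\ u\ge0,\quad 0\le r\le e,\quad w\ge 0,\quad x\in\Omega.\end{cases}\tag{2}$$

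Two theorems of [3] support the use of ordinary algorithms on (2). Stationary points of the sum of squares of infeasibilities are feasible if $x\in\Omega$, and local minimizers of (1) give KKT points if $\Omega=\mathbb R^n$. On the other hand, an example in [3] shows that (2) may have *spurious* local minimizers, whose component $x$ is not a local minimizer of (1).

Besides $x$ and $z$, problem (2) has $3m$ variables, which we call *auxiliary*. The related reformulations of Value-at-Risk problems [10] and of chance constraints [1, 8] also introduce at least one variable per scenario, and spurious local minimizers reappear in [8]. There are many lower bounds for the size of lifts of convex sets [6], but we know of none for smooth reformulations of (1).

We determine how far (2) can be improved without losing its two good properties. We use these properties in forms somewhat stronger than those stated in [3], and we prove that (2) has the stronger forms. Among exact $C^1$ reformulations that have them, and whose constraints depend on the instance only through $F(x)$, the following hold.

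- The least number of auxiliary variables is $q$. For Value-at-Risk at the 99% level, this is $m/100$ instead of $3m$.
- If there must be no spurious local minimizers, the least number is $\min\{2q,m-1\}$.
- In the latter case, the KKT conditions cannot reject any point that satisfies the weak optimality condition of [2].

Section 2 defines the class of reformulations and shows that it contains (2). Section 3 gives a reformulation with $q$ auxiliary variables, and Section 4 proves the matching lower bound. Section 5 deals with spurious local minimizers. Section 6 examines the assumptions, and Section 7 contains final remarks.

We write $I=\{1,\dots,m\}$, $e=(1,\dots,1)$ and $t_+=\max\{t,0\}$. The canonical vectors are $e_i$, the Euclidean norm is $\|\cdot\|$, and $\#A$ is the cardinality of $A$. A point $\xi$ of a convex set $Q$ is *stationary* for $h$ on $Q$ if $\langle\nabla h(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in Q$.

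## 2 Reformulation schemes

From now on the functions $f_i$ are continuously differentiable on $\mathbb R^n$. Statements about KKT points or about stationarity of $x$ refer to $\Omega=\mathbb R^n$. We often use that $\varphi(y)\le z$ if and only if at most $q$ components of $y$ exceed $z$.

Let $L(x)$, $E(x)$ and $G(x)$ be the sets of indices for which $f_i(x)$ is smaller than, equal to and greater than $f(x)$. Following [3], we call $x$ *first-order stationary* if

$$\#\{i\in E(x)\mid\langle\nabla f_i(x),d\rangle<0\}<p-\#L(x)\quad\text{for all } d\in\mathbb R^n.$$

Local minimizers are first-order stationary [3, Theorem 2.2]. We call $x$ *weakly stationary* if $0\in\operatorname{conv}\{\nabla f_i(x)\mid i\in E(x)\}$. The next lemma isolates an argument from the proof of [3, Theorem 5.1].

**Lemma 2.1.** *Assume that $x$ is first-order stationary, $J\subset L(x)\cup E(x)$ and $\#J\ge p$. Then there exists $\lambda\ge0$, supported on $J\cap E(x)$, such that*

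$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\nabla f_i(x)=0.\tag{3}$$

*Proof.* Since $\#(J\cap E(x))\ge p-\#L(x)$, no $d$ satisfies $\langle\nabla f_i(x),d\rangle<0$ for all $i\in J\cap E(x)$. Apply Gordan's theorem of the alternative. □

A *scheme with $k$ auxiliary variables* consists of a closed convex set $B\subset\mathbb R^k$ and a $C^1$ map $g:\mathbb R^m\times\mathbb R\times\mathbb R^k\to\mathbb R^N$, where $N$ is arbitrary. It transforms each instance of (1) into

$$\text{Minimize } z\quad\text{s.t. } g(F(x),z,v)\le0,\quad v\in B,\quad x\in\Omega.\tag{4}$$

Equations are written as pairs of inequalities. A triple $(y,z,v)$ is *feasible* if $g(y,z,v)\le0$ and $v\in B$. The sum of squares of infeasibilities is

$$\Phi(y,z,v)=\|g(y,z,v)_+\|^2.$$

Let $g_y,g_z,g_v$ denote the partial derivatives of $g$. A *multiplier* at a feasible triple is a vector $\mu\ge0$ such that

$$\langle\mu,g\rangle=0,\qquad\langle\mu,g_z\rangle=-1,\qquad\langle g_v^T\mu,v'-v\rangle\ge0\quad\text{for all }v'\in B.$$

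Its *weight vector* is $\lambda=g_y^T\mu$. A feasible point of (4) is a KKT point exactly when some weight vector satisfies the second equation in (3). The first equation is a normalization. It holds automatically if $g$ depends on $(y,z)$ only through $y-ze$, as in (2).

We consider the following properties of a scheme.

**A1 (exactness).** Every feasible triple satisfies $z\ge\varphi(y)$. For every $y$ there is a feasible triple $(y,\varphi(y),v)$.

**A2 (bounded multipliers).** For every $R>0$ there is a constant $C(R)$ with the following property. If $x$ is a local minimizer of an instance with $\Omega=\mathbb R^n$ and $(F(x),f(x),v)$ is a feasible triple of norm at most $R$, then this triple has a multiplier of norm at most $C(R)$ whose weight vector satisfies (3).

**A3 (feasibility and penalization).** For every $R>0$ there are $R'>R$ and a nonempty compact convex set $Q_0\subset B$ such that, with $Y=[-R,R]^m$ and $Q=[-R',R']\times Q_0$:

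(a) If $y\in Y$, every stationary point of $\Phi(y,\cdot)$ on $Q$ is feasible.

(b) If $y^j\in Y$, $\rho_j\to\infty$, $(z_j,v^j)$ is stationary for $z+\rho_j\Phi(y^j,z,v)$ on $Q$, and $(y^j,z_j,v^j)\to(y,z,v)$, then $z=\varphi(y)$.

**A4 (no spurious local minimizers).** If $\Omega=\mathbb R^n$ and $(x,z,v)$ is a local minimizer of (4), then $x$ is a local minimizer of (1).

Property A2 adds a bound to the conclusion of [3, Theorem 5.1]. Property A3(a) is [3, Theorem 4.1] with safeguarding bounds. Property A3(b) is the penalty version of [3, Theorem 5.2], which says that KKT points satisfy $z=f(x)$. So A3 only asks that the penalty method be able to *evaluate* the order-value function.

One observation will be used several times. Assume A1 and A3(a), and take a sequence as in A3(b). Dividing the stationarity condition by $\rho_j$, we see that the limit is stationary for $\Phi$. Hence it is feasible and $z\ge\varphi(y)>-R'$. For large $j$ the lower bound on $z_j$ is then inactive, so $1+\rho_j\,\partial\Phi/\partial z\le0$. Therefore,

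$$(y,z,v)\text{ is feasible, and }\ \frac{\partial\Phi}{\partial z}(y^j,z_j,v^j)<0\ \text{ for large } j.\tag{5}$$

**Theorem 2.1.** *The scheme (2), with $v=(r,u,w)$ and $B$ defined by the bounds on these variables, satisfies A1, A2 and A3.*

*Proof.* Property A1 is [3, Lemma 3.1].

To prove A2, let $x$ be a local minimizer and take a feasible point with $z=f(x)$. By [3, Lemma 3.2], $r_i=0$ on $G(x)$ and $u_i=w_i=0$ on $E(x)$. Let $J=\{i\mid r_i\ge1/(q+1)\}$. Any $q+1$ components of $r$ have sum at least $1$, so $\#J\ge p$. Take $\lambda$ from Lemma 2.1.

Give the multiplier $q+1$ to $\sum r_iw_i=0$, the multiplier $\lambda_i$ to the equation that contains $f_i$, and zero to the other two equations. The derivatives of the Lagrangian with respect to $r_i,u_i,w_i$ are

$$(q+1)w_i,\qquad\lambda_i,\qquad(q+1)r_i-\lambda_i.$$

Each is nonnegative and vanishes when the corresponding variable is positive. This proves A2.

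To prove A3, let $R'=R+1$ and $M=2R+1$. Define $Q_0$ by adding the bounds $u_i,w_i\le M$ to $B$. Put

$$a_i=y_i-z,\quad s_i=u_i+a_i-w_i,\quad\theta_1=\sum r_iw_i,\quad\theta_2=\sum(1-r_i)u_i,\quad\theta_3=\sum r_i-p.$$

Then $|a_i|\le M$, and the derivatives of $\Phi/2$ with respect to $u_i,w_i,r_i,z$ are

$$\theta_2(1-r_i)+s_i,\qquad\theta_1r_i-s_i,\qquad\theta_1w_i-\theta_2u_i+\theta_3,\qquad-\sum s_i.$$

Assume that $v$ is stationary for $\Phi(y,z,\cdot)$ on $Q_0$. If the derivative in $u_i$ were negative, we would have $u_i=M$ and $s_i<0$. The derivative in $w_i$ would then be positive, so $w_i=0$ and $s_i=M+a_i\ge0$, a contradiction. Symmetrically, the derivative in $w_i$ is nonnegative. Hence

$$-\theta_2(1-r_i)\le s_i\le\theta_1r_i,\tag{6}$$

with equality on the left if $u_i>0$ and on the right if $w_i>0$. We draw two consequences.

(i) *If $\sum s_i<0$, then $z>-R$.* By (6), $\theta_2>0$, so $(1-r_l)u_l>0$ for some $l$. Then $s_l<0$, so $w_l=0$ and $a_l=s_l-u_l<0$.

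(ii) *If $\sum s_i>0$, then $z<\varphi(y)$.* By (6), $\theta_1>0$, so $r_lw_l>0$ for some $l$. Then $s_l>0$ and $u_l=0$. Stationarity in $r_l$ gives $\theta_3\le-\theta_1w_l<0$, so at least $q+1$ indices have $r_i<1$. For each of them, stationarity in $r_i$ gives $\theta_1w_i\ge-\theta_3>0$. Thus $w_i>0$ and $s_i\ge0$. Moreover $u_i=0$, since otherwise $\theta_2>0$ and $s_i<0$. Hence $a_i=s_i+w_i>0$ for at least $q+1$ indices.

At a stationary point of $\Phi(y,\cdot)$ on $Q$, the inequality $\sum s_i<0$ would force $z=-R'$, and $\sum s_i>0$ would force $z=R'$. By (i) and (ii), $\sum s_i=0$. Together with (6), this shows that the point is stationary on $\mathbb R\times B$. Such points are feasible by [3, Theorem 4.1], applied to constant functions. This proves A3(a). Finally, (5) and (ii) give A3(b). □

## 3 A reformulation with $m-p$ auxiliary variables

In this section we encode the discarded indices as the roots of a monic polynomial

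$$\pi_v(t)=t^q+v_qt^{q-1}+\dots+v_1,\qquad v\in B=\mathbb R^q.$$

The idea comes from the error-locator polynomial of Welch–Berlekamp decoding [11]. Define

$$S(y,z)=\sum_{J\subset I,\ \#J=p}\ \prod_{j\in J}(z-y_j)_+^2.$$

This is an elementary symmetric function, so it can be evaluated in $O(mp)$ operations. It is $C^1$, nonnegative and nondecreasing in $z$. It is positive exactly when $z>\varphi(y)$, and elsewhere its gradient vanishes. The scheme is

$$g_i(y,z,v)=\pi_v(i)^2(y_i-z)-S(y,z)\le0,\qquad i\in I.\tag{7}$$

For $T\subset I$ with $\#T=q$, let $v^T$ be the coefficient vector of $\prod_{i\in T}(t-i)$.

**Lemma 3.1.** *Assume that $\#T=q$ and $y_i\le z$ for all $i\notin T$. Then $(y,z,v^T)$ is feasible. Moreover, $\langle\nabla_vg_i(y,z,v),v^T-v\rangle<0$ whenever $g_i(y,z,v)+S(y,z)>0$.*

*Proof.* Feasibility is immediate. If $g_i+S>0$, then $y_i>z$, so $i\in T$. Since $\pi_{v+t(v^T-v)}(i)=(1-t)\pi_v(i)$, the directional derivative equals $-2(g_i+S)$. □

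**Theorem 3.1.** *The scheme (7) satisfies A1, A2 and A3. In A2 one may take $C(R)=4$, and it suffices that $x$ be first-order stationary.*

*Proof.* If $z<\varphi(y)$, then $S=0$ and at least $q+1$ components of $y$ exceed $z$. Feasibility would give $q+1$ roots of $\pi_v$, which is impossible. With Lemma 3.1, this proves A1.

For integers $t_0<\dots<t_q$, Lagrange interpolation gives

$$1=\sum_{s=0}^q\frac{\pi_v(t_s)}{\prod_{l\ne s}(t_s-t_l)}\le\max_s|\pi_v(t_s)|\sum_{s=0}^q\frac1{s!\,(q-s)!}\le2\max_s|\pi_v(t_s)|.$$

So $J=\{i\in I\mid|\pi_v(i)|\ge1/2\}$ has at least $p$ elements. If $(x,f(x),v)$ is feasible, $J$ does not meet $G(x)$. Take $\lambda$ from Lemma 2.1, and set $\mu_i=\lambda_i/\pi_v(i)^2$ on $J\cap E(x)$ and $\mu_i=0$ elsewhere. For $i\in E(x)$, the constraint $g_i$ is active and its gradient in $(y,z,v)$ is $\pi_v(i)^2(e_i,-1,0)$. Hence $\mu$ is a multiplier with weight vector $\lambda$, and $\|\mu\|\le4$.

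For A3, take $R'=R+1$ and a box $Q_0$ that contains all the vectors $v^T$. A violated constraint has $y_i>z$ and $\partial g_i/\partial z\le-\pi_v(i)^2<0$. Thus, at an infeasible point, $z<R$ and $\partial\Phi/\partial z<0$. This proves A3(a).

Take a sequence as in A3(b). By (5), $(y^j,z_j,v^j)$ is infeasible for large $j$. If $z_j\ge\varphi(y^j)$, Lemma 3.1 gives a direction $v^T-v^j$ along which all the violated constraints have negative derivative. This contradicts stationarity. So $z_j<\varphi(y^j)$, and the feasible limit satisfies $z=\varphi(y)$. □

The next theorem shows that (7) also retains the other relations between OVO and (2) that were established in [3].

**Theorem 3.2.** *For the scheme (7):*

*(a) All local minimizers and KKT points of (4) satisfy $z=f(x)$.*

*(b) A point $x\in\Omega$ is a local minimizer of (1) if and only if every feasible $(x,f(x),v)$ is a local minimizer of (4).*

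*(c) If $\Omega=\mathbb R^n$, then $x$ is first-order stationary if and only if every feasible $(x,f(x),v)$ is a KKT point.*

*Proof.* (a) If $z>f(x)$, then $S>0$. By Lemma 3.1, all the active constraints have negative derivative along some direction $v^T-v$. This forces $\mu=0$, which contradicts $\langle\mu,g_z\rangle=-1$. Also, a short step in that direction makes all the constraints strict, after which $z$ can be decreased.

(b) Necessity follows from A1. Conversely, suppose that $x^j\to x$ in $\Omega$ and $f(x^j)<f(x)$. Along a subsequence, a single set $T$ with $q$ elements contains every $G(x^j)$. The feasible points $(x^j,f(x^j),v^T)$ converge to $(x,f(x),v^T)$, which is therefore feasible but not a local minimizer.

(c) Necessity is in Theorem 3.1. Conversely, suppose that $\langle\nabla f_i(x),d\rangle<0$ on a set $J\subset E(x)$ with $p-\#L(x)$ elements. Let $T=I\setminus(J\cup L(x))$. At the feasible point $(x,f(x),v^T)$, any weight vector has the form $\lambda_i=\mu_i\pi_{v^T}(i)^2\ge0$ and has sum one. It vanishes on $T$ and, by complementarity, on $L(x)$. Hence $\langle\sum\lambda_i\nabla f_i(x),d\rangle<0$, and the point is not KKT. □

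**Remark.** The proof of Theorem 3.1 is unchanged if $S$ is replaced by zero. So A1–A3 can be obtained with $q$ auxiliary variables and $m$ cubic constraints. The term $S$ serves only for Theorem 3.2(a).

## 4 Lower bound for the number of auxiliary variables

In this section we consider an arbitrary scheme. When A3 holds, $Y$, $R'$, $Q_0$ and $Q$ are the objects that it gives for $R=1$.

We first show that, under A3, the auxiliary variables can be computed approximately by a continuous function of $y$. If there are too few of them, two different vectors $y$ must then share the same $v$. We choose these vectors on opposite sides of a concave kink of $\varphi$, which contradicts A2. The Borsuk–Ulam theorem is used in a similar way to count continuous parameters in approximation theory [5].

**Lemma 4.1.** *Assume A3 and let $0<\delta<1$. There is a continuous map $y\mapsto(z(y),v(y))$ from $Y$ to $Q$ such that*

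$$z(y)\le\varphi(y)+4\delta,\qquad\Phi(y,z(y),v(y))\le2\delta.$$

*Proof.* We build a merit function whose stationary values are all small, and then apply a descent method to it.

(a) There exists $\eta\in(0,\delta)$ with the following property: if $y\in Y$, $\rho\ge0$, and $(z,v)$ is stationary for $z+\rho\Phi$ on $Q$ with $\Phi\le2\eta$, then $z\le\varphi(y)+\delta$.

Otherwise, there is a convergent sequence of such stationary points with $\Phi\to0$ and $z_j>\varphi(y^j)+\delta>-R'$. They satisfy $1+\rho_j\,\partial\Phi/\partial z\le0$. Since $\nabla\Phi$ vanishes wherever $\Phi$ does, $\rho_j\to\infty$. This contradicts A3(b).

(b) For $\sigma>0$ and $\xi=(z,v)$, define

$$h(y,\xi)=z-\varphi(y)+\sigma\,(\Phi(y,\xi)-\eta)_+^2.$$

A stationary point of $h(y,\cdot)$ on $Q$ is stationary for $z+\rho\Phi$, where $\rho=2\sigma(\Phi-\eta)_+$. These values of $\rho$ have a bound $\bar\rho$ independent of $y\in Y$ and $\sigma$. Indeed, if they were unbounded, division by $\rho$ and passage to a limit would give a stationary point of $\Phi$ with $\Phi\ge\eta$, contrary to A3(a).

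So the stationary points of $h(y,\cdot)$ satisfy

$$\Phi\le\eta+\frac{\bar\rho}{2\sigma},\qquad\sigma(\Phi-\eta)_+^2\le\frac{\bar\rho^2}{4\sigma}.$$

Fix $\sigma$ so large that the right-hand sides are at most $2\eta$ and $\delta$, respectively, and $\sigma\delta^2\ge R'+5$. By (a), $h\le2\delta$ at every stationary point. Moreover, on $Y\times Q$, the inequality $h\le4\delta$ implies $z\le\varphi(y)+4\delta$ and $\Phi\le\eta+\delta\le2\delta$.

(c) Let $d(y,\xi)=P_Q(\xi-\nabla_\xi h(y,\xi))-\xi$, where $P_Q$ is the projection on $Q$. This map is continuous, vanishes only at stationary points, and satisfies $\langle\nabla_\xi h,d\rangle\le-\|d\|^2$. The subset of $Y\times Q$ where $h\ge3\delta$ is compact and contains no stationary points. By uniform continuity of $\nabla_\xi h$, there are $\alpha>0$ and $t_0\in(0,1]$ such that, on this subset,

$$h(y,\xi+td(y,\xi))\le h(y,\xi)-\alpha t\qquad\text{for }0\le t\le t_0.$$

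Put $\Delta=(h-3\delta)_+$. Choose $\tau>0$ such that $\alpha\tau<1$ and $\tau\Delta\le t_0$ on $Y\times Q$. The step

$$\xi\mapsto\xi+\tau\Delta(y,\xi)\,d(y,\xi)$$

is continuous in $(y,\xi)$, stays in $Q$, and multiplies $\Delta$ by at most $1-\alpha\tau$. Start from a fixed point of $Q$. After a number of steps independent of $y$ we have $\Delta\le\delta$, so $h\le4\delta$. The last iterate is the required map. □

The Borsuk–Ulam theorem [9] says that a continuous map from the unit sphere of a $\nu$-dimensional normed space to $\mathbb R^k$, with $k<\nu$, takes equal values at two antipodal points. We apply it to

$$\Sigma_\nu=\Big\{b\in\mathbb R^{\nu+1}\ \Big|\ \sum_ib_i=0,\ \ \max_ib_i-\min_ib_i=1\Big\}.$$

**Lemma 4.2.** *Assume A1, A3 and $k<\nu$. Let $y:\Sigma_\nu\to Y$ be continuous, with $\varphi(y(b))=0$ for all $b$. Then there exist $b\in\Sigma_\nu$ and $v\in Q_0$ such that $(y(b),0,v)$ and $(y(-b),0,v)$ are both feasible.*

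*Proof.* For each $\delta$, take the map of Lemma 4.1. There is $b_\delta$ such that $v(y(b_\delta))=v(y(-b_\delta))$. Letting $\delta\to0$ along a suitable sequence, we obtain feasible triples $(y(b),z,v)$ and $(y(-b),z',v)$ with $z,z'\le0$. By A1, $z=z'=0$. □

We turn to the multipliers. At a feasible triple, let $\Lambda_C(y,z,v)$ be the set of weight vectors that have sum one and come from multipliers of norm at most $C$. This set is compact and convex. Since bounded multipliers have convergent subsequences, $\Lambda_C$ has a closed graph.

**Lemma 4.3.** *Assume A2. Let $(y,z,v)$ be a feasible triple of norm at most $R$, with $z=\varphi(y)$. Then $\Lambda_{C(R)}(y,z,v)$ contains a vector supported on $\{i\mid y_i=z\}$.*

*Proof.* Take any $d\in\mathbb R^m$ that vanishes on $\{i\mid y_i=z\}$. For the univariate instance $F(x)=y+xd$, the function $f$ is constant near $0$. So $0$ is a local minimizer, and A2 gives $\lambda\in\Lambda_{C(R)}(y,z,v)$ with $\langle\lambda,d\rangle=0$. In particular, this set is nonempty. If it missed the subspace of vectors with the required support, strict separation would give such a $d$ with $\langle\lambda,d\rangle>0$ on the whole set. This is a contradiction. □

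**Lemma 4.4.** *Assume A3 and let $C>0$. There exists $\varepsilon\in(0,1]$ such that*

$$\langle\lambda,y'-y\rangle\le\varepsilon/4\quad\text{for all }\lambda\in\Lambda_C(y,0,v),\tag{8}$$

*whenever $(y,0,v)$ and $(y',0,v)$ are feasible triples in $Y\times Q$ with $\|y'-y\|_\infty\le\varepsilon$.*

*Proof.* Let $\mu$ be a multiplier with weight vector $\lambda$ and $\|\mu\|\le C$. By feasibility and complementarity,

$$0\ge\langle\mu,g(y',0,v)-g(y,0,v)\rangle\ge\langle\lambda,y'-y\rangle-C\,\|g(y',0,v)-g(y,0,v)-g_y(y,0,v)(y'-y)\|.$$

The last norm is $o(\varepsilon)$ uniformly, because $g_y$ is uniformly continuous on $Y\times Q$. □

In both lower bounds we take $C=C(\bar R)$, where $\bar R$ exceeds the norm of every point of $Y\times Q$, and we take $\varepsilon$ from Lemma 4.4.

**Theorem 4.1.** *Every scheme that satisfies A1, A2 and A3 has at least $m-p$ auxiliary variables.*

*Proof.* Suppose that $k<q$. For $b\in\Sigma_q$, define

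$$y_i(b)=\varepsilon\,(b_i-\min_jb_j)\ \ \text{ if } i\le q+1,\qquad y_i(b)=-1\ \ \text{ otherwise}.$$

Exactly $p-1$ components are negative and at least one is zero, so $\varphi(y(b))=0$. Moreover,

$$y_i(b)+y_i(-b)=\varepsilon\quad\text{for } i\le q+1,\qquad\|y(b)-y(-b)\|_\infty\le\varepsilon.$$

Take $b$ and $v$ from Lemma 4.2. By Lemma 4.3, some $\lambda\in\Lambda_C(y(b),0,v)$ is supported on the indices with $y_i(b)=0$. At those indices, $y_i(-b)=\varepsilon$. Hence $\langle\lambda,y(-b)-y(b)\rangle=\varepsilon$, which contradicts (8). □

By Theorem 3.1, this bound is attained.

## 5 Reformulations without spurious local minimizers

In this section we add A4. Levin, Kileel and Boumal [7] proved that a smooth parametrization creates no spurious local minimizers, for any cost function, exactly when it is open. The next proof uses the same idea. Here the objective $z$ is fixed, so we must perturb the instance instead.

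**Lemma 5.1.** *Assume A1, A2 and A4. Let $(y,z,v)$ be a feasible triple of norm less than $R$, with $y_i=z=\varphi(y)$. Then $e_i\in\Lambda_{C(R)}(y,z,v)$.*

*Proof.* At most $p-1$ components of $y$ are below $z$ and at most $q$ are above. So we can choose $d$, supported on $\{j\ne i\mid y_j=z\}$, such that $y+td$ has exactly $p-1$ components below $z$ and $q$ above for every $t>0$. Only its $i$-th component equals $z$.

It suffices to find feasible triples $(y+t_jd,z,v^j)$ with $t_j\downarrow0$ and $v^j\to v$. For large $j$, Lemma 4.3 gives $e_i\in\Lambda_{C(R)}$ at these triples, and the graph of $\Lambda_{C(R)}$ is closed.

Suppose that there are no such triples. Then, for some $\delta\in(0,1)$, the triple $(y+td,z,v')$ is infeasible whenever $0<t\le\delta$ and $\|v'-v\|\le\delta$. Let $X_j=[2^{-j-1}\delta,2^{-j}\delta]$ for $j\ge1$. The set of feasible triples is closed, so by compactness there is $s_j>0$ such that

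$$(y+x^2d-se,\ z-s',\ v')\ \text{ is infeasible if } x\in X_j,\ \ s,s'\in[0,s_j],\ \ \|v'-v\|\le\delta.\tag{9}$$

Choose a nonzero $C^\infty$ function $\zeta_j:\mathbb R\to[0,s_j]$, supported in the interior of $X_j$, whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. Then $\zeta=\sum_j\zeta_j$ is $C^\infty$. Consider the univariate instance

$$F(x)=y+x^2d-\zeta(x)e.$$

Here $f(x)=z-\zeta(x)$, so $0$ is not a local minimizer of (1).

Suppose that $(x,z',v')$ is feasible for (4), with $z'<z$ and $\|v'-v\|\le\delta$. By A1, $0<z-z'\le\zeta(x)$. So $x\in X_j$ and $\zeta(x)\le s_j$ for some $j$, which contradicts (9). Hence $(0,z,v)$ is a local minimizer of (4), contrary to A4. □

The first consequence holds for any number of variables.

**Theorem 5.1.** *Assume A1, A2, A4 and $\Omega=\mathbb R^n$. If $x$ is weakly stationary, then every feasible $(x,f(x),v)$ is a KKT point of (4).*

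*Proof.* Take $R$ larger than the norm of $(F(x),f(x),v)$. By Lemma 5.1, the convex set $\Lambda_{C(R)}$ at this triple contains $e_i$ for all $i\in E(x)$. A convex combination of these vectors satisfies (3). □

For example, take $f_1(x)=x$ and $f_2(x)=-x$, together with $p-1$ functions equal to $-1$ and $q-1$ functions equal to $1$. Then $f(x)=-|x|$ near $0$. Under A1, A2 and A4, this strict local maximizer gives a KKT point for every feasible $v$.

The second consequence is a larger lower bound. Its construction is the one behind the van Kampen–Flores nonembedding theorem (see [9]).

**Theorem 5.2.** *Every scheme that satisfies A1–A4 has at least $\min\{2(m-p),m-1\}$ auxiliary variables.*

*Proof.* Let $\nu=\min\{2q,m-1\}$ and suppose that $k<\nu$. For $b\in\Sigma_\nu$, let $\operatorname{med}(b)$ be the median of its components, taken as the average of the two middle ones if $\nu+1$ is even. This is a continuous odd function. Define

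$$y_i(b)=\varepsilon\,(b_i-\operatorname{med}(b))_+\ \ \text{ if } i\le\nu+1,\qquad y_i(b)=0\ \ \text{ otherwise}.$$

Then $y(b)\in[0,\varepsilon]^m$, and at most $\lfloor(\nu+1)/2\rfloor\le q$ components are positive. So $\varphi(y(b))=0$.

Take $b$ and $v$ from Lemma 4.2. Exchanging $b$ and $-b$ if necessary, we find $i$ with $b_i\le\operatorname{med}(b)-1/2$. Then $y_i(b)=0$ and $y_i(-b)\ge\varepsilon/2$. By Lemma 5.1, $e_i\in\Lambda_C(y(b),0,v)$. This contradicts (8). □

To attain this bound, we force $v$ to be a continuous function of $y$. Two lemmas prepare the construction.

**Lemma 5.2.** *Let $V:\mathbb R^m\to\mathbb R^k$ be continuous. There is a $C^\infty$ function $D(y,v)\ge0$ that vanishes exactly when $v=V(y)$ and satisfies $\langle\nabla_vD(y,v),v-V(y)\rangle>0$ at all other points.*

*Proof.* Take $C^\infty$ maps $V^j$ with $\|V^j(y)-V(y)\|\le1/j$ for all $y$. Let $\chi(t)=\exp(-1/t)$ for $t>0$ and $\chi(t)=0$ otherwise. Define

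$$D(y,v)=\sum_{j\ge1}\alpha_j\,\chi\big(\|v-V^j(y)\|^2-j^{-2}\big).$$

Choose $\alpha_j>0$ so that the derivatives of orders $0,\dots,j$ of the $j$-th term are bounded by $2^{-j}$ on the ball of radius $j$. Then $D$ is $C^\infty$.

All the terms vanish if $v=V(y)$, and some term is positive otherwise. A vanishing term has zero gradient. For a positive term, $\|v-V^j(y)\|>\|V(y)-V^j(y)\|$, so $\langle v-V^j(y),v-V(y)\rangle>0$. The result follows. □

**Lemma 5.3.** *Let $V$ and $D$ be as in Lemma 5.2. Let $c(y,z,v)$ be a $C^1$ vector function such that:*

*(a) If $c_l(y,z,v)>0$, then $z<\max_iy_i$ and $\partial c_l/\partial z<0$.*

*(b) If $z<\varphi(y)$, some component of $c(y,z,V(y))$ is positive.*

*(c) If $z>\varphi(y)$, then $c\le0$ in a neighborhood of $(y,z,V(y))$.*

*Then the scheme $g=(c,D)$, $B=\mathbb R^k$, satisfies A1, A3 and A4.*

*Proof.* By (b), (c) and continuity, the feasible triples are exactly $(y,z,V(y))$ with $z\ge\varphi(y)$. This gives A1. It also shows that a local minimizer of (4) has $z=f(x)$. Since $x\mapsto(x,f(x),V(F(x)))$ is continuous, A4 follows.

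For A3, take $R'=R+1$ and a box $Q_0\supset V(Y)$. By (a), a stationary point of $\Phi(y,\cdot)$ on $Q$ satisfies $c\le0$. There $\nabla_v\Phi=2D\nabla_vD$, and the direction $V(y)-v$ shows that $D=0$. This proves A3(a). If a limit in A3(b) had $z>\varphi(y)$, then (c) would give $\partial\Phi/\partial z=0$ near it, contrary to (5). □

**Theorem 5.3.** *There is a scheme with $\min\{2(m-p),m-1\}$ auxiliary variables and $m+1$ constraints that satisfies A1–A4.*

*Proof.* Put $\beta_i(y)=(y_i-\varphi(y))_+$. Suppose that we have a continuous map $V:\mathbb R^m\to\mathbb R^k$ and $C^1$ functions $\psi_i\ge0$ on $\mathbb R^k$ such that

$$\psi_i(V(y))\ge\beta_i(y),\quad\text{with equality if }\beta_i(y)=0.\tag{10}$$

Let $c_i=y_i-z-\psi_i(v)$. By (10), $\max_ic_i(y,z,V(y))=\varphi(y)-z$. So the hypotheses of Lemma 5.3 hold.

At a feasible point $(x,f(x),v)$, each $\psi_i$ with $i\in E(x)$ attains its minimum value zero. Thus $c_i$ is active and has gradient $(e_i,-1,0)$. If $x$ is a local minimizer, apply Lemma 2.1 with $J=L(x)\cup E(x)$. Then $\mu=(\lambda,0)$ is a multiplier, and A2 holds with $C(R)=1$. It remains to obtain (10) in each of the two dimensions.

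(a) *Dimension $m-1$.* Identify $\mathbb R^{m-1}$ with $\{v\in\mathbb R^m\mid v_m=0\}$ and define

$$V_i(y)=\sqrt{\beta_i(y)}-\sqrt{\beta_m(y)},\qquad\psi_i(v)=\sum_j(v_i-v_j)_+^2.$$

Since $\min_j\beta_j(y)=0$, condition (10) holds.

(b) *Dimension $2q$.* Write $v=(v_1,\dots,v_q)$ with $v_l\in\mathbb R^2$. Let $T$ range over the subsets of $I$ with $1\le\#T\le q$, and define

$$\gamma_T(y)=\Big(\min_{i\in T}y_i-\max_{j\notin T}y_j\Big)_+.$$

For each $l$, at most one set of size $l$ has $\gamma_T(y)>0$. That set indexes the $l$ largest components, and $\gamma_T(y)$ is the gap between the $l$-th and $(l+1)$-th largest. Since $\varphi(y)$ is the $(q+1)$-th largest component, telescoping gives $\beta_i(y)=\sum_{T\ni i}\gamma_T(y)$.

Choose distinct unit vectors $\omega_T\in\mathbb R^2$ and $\kappa\in(0,1)$ such that $\langle\omega_T,\omega_{T'}\rangle\le\kappa$ for $T\ne T'$. Define

$$V_l(y)=\sum_{\#T=l}\sqrt{\gamma_T(y)}\;\omega_T,\qquad\psi_i(v)=\sum_{T\ni i}\frac{\big(\langle v_{\#T},\omega_T\rangle-\kappa\|v_{\#T}\|\big)_+^2}{(1-\kappa)^2}.$$

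Each summand of $\psi_i$ is $C^1$ away from the origin of $\mathbb R^2$ and positively homogeneous of degree two. Hence it is $C^1$ everywhere. At $v=V(y)$, the summand indexed by $T$ equals $\gamma_T(y)$. Therefore $\psi_i(V(y))=\beta_i(y)$. □

## 6 The role of the assumptions

One may ask whether Theorem 4.1 holds under fewer assumptions. The first example shows that A2 cannot be omitted, the second that its bound cannot be omitted, and the third that A3 cannot be omitted. The first two apply also to Theorem 5.2.

**Example 6.1.** The single constraint

$$\sum_{\#J=q+1}\ \prod_{j\in J}(y_j-z)_+^2\le0$$

satisfies the hypotheses of Lemma 5.3 with $k=0$. So A1, A3 and A4 require no auxiliary variables.

**Example 6.2.** If the multipliers in A2 may be unbounded, one auxiliary variable suffices. Let $V(y)=\sum_j\sqrt{\beta_j(y)}$. For $0\le\#T\le q$ and $i\notin T$, define

$$W_T=\prod_{j\in T}(y_j-z)_+^2,\qquad c_{T,i}=W_T\Big[\,y_i-z-\Big(v-\sum_{j\in T}\sqrt{(y_j-z)_+}\Big)_+^2\,\Big].$$

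As $a=\min_{j\in T}(y_j-z)\downarrow0$, we have $c_{T,i}=O(a^2)$ and $\nabla c_{T,i}=O(a)$, uniformly on bounded sets. So these functions are $C^1$. We check the three hypotheses of Lemma 5.3.

(a) If $c_{T,i}>0$, both factors are positive and $y_i>z$. The first factor is nonincreasing in $z$, and the second has derivative at most $-1$.

(b) If $z<\varphi(y)$, take $T=\{j\mid y_j>\varphi(y)\}$ and $i$ with $y_i=\varphi(y)$. At $v=V(y)$ we get $c_{T,i}=W_T(\varphi(y)-z)>0$.

(c) If $z>\varphi(y)$ and $v=V(y)$, every bracket is at most $y_i-z-\beta_i(y)<0$.

So A1, A3 and A4 hold. At a feasible point $(x,f(x),v)$, take $T=G(x)$. For $i\in E(x)$, the constraint $c_{T,i}$ is active and has gradient $W_T(e_i,-1,0)$, with $W_T>0$. At a local minimizer, Lemma 2.1 therefore gives the multipliers $\lambda_i/W_T$. Only the bound in A2 is lost.

**Example 6.3.** Let $r:\mathbb R\to\{r\mid0\le r\le e,\ \sum r_i=p\}$ be a smooth curve through all the 0–1 points of this polytope. The constraints $r_i(v)(y_i-z)\le0$ use one auxiliary variable. They satisfy A1, since at least $p$ of the $r_i(v)$ are positive and every support of size $p$ occurs. They satisfy A2 with $\mu_i=\lambda_i/r_i(v)$ on $J=\{i\mid r_i(v)\ge1/(q+1)\}$, where $\lambda$ is given by Lemma 2.1.

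**Remark.** In Theorems 4.1 and 5.2, A3 may be replaced by a convexity assumption. Suppose that, for some compact convex $Q_0\subset B$, the set of $v\in Q_0$ that make $(y,\varphi(y),v)$ feasible is nonempty and convex for every $y\in[-1,1]^m$. This set-valued map has a closed graph. By Cellina's theorem [4], there are continuous maps $v(\cdot)$ into $Q_0$ whose graphs lie in any prescribed neighborhood of that graph. Taking $z(y)=\varphi(y)$ and $R'=2$ gives the conclusion of Lemma 4.1, and the remaining proofs are unchanged.

## 7 Final remarks

Under A1–A3, the necessary number of auxiliary variables is the number of discarded functions. When $q$ is a small fraction of $m$, the formulations with one or more variables per scenario [1, 3, 8, 10] are far from this minimum. When $q$ is proportional to $m$, as for the median, (2) is optimal up to a constant factor. The lower bounds use A2 and A4 only for $C^\infty$ instances with $n=1$, so restricting the dimension of $x$ does not help.

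It was proposed in [3] to escape from a weakly stationary point of the primal method [2] by exploiting the failure of the KKT conditions of the reformulation. By Theorem 3.2(c), the scheme (7) has such a failure, for a suitable $v$, at every point that is not first-order stationary. By Theorem 5.1, any scheme with A1 and A2 that ever permits this escape must have spurious local minimizers on some instance. In this sense, the defect exhibited by the example in [3] cannot be repaired without a loss.

The lower bounds do not cover reformulations tailored to a single instance. The stationary points that they produce, when there are too few variables, may be saddle points. We make no claim about numerical performance: (7) is badly scaled for large $q$, and Theorem 5.3 is an existence result. Finally, the constraints of (2) are quadratic, whereas the bound $m-p$ is attained here with cubic ones. We have not determined the least number of auxiliary variables for quadratic schemes.
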